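\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\proofstep}[2]{\par\medskip\noindent\textbf{Step #1 (#2).}\quad}

\title{A short proof of exponential mixing for\\
nonlinear functional autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

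\begin{document}
\maketitle

\begin{abstract}
Learning theory for functional time series often rests on a mixing assumption.
Suzuki and Terada recently verified this assumption for a class of nonlinear
functional autoregressive (NFAR) models with Gaussian noise, by an appeal to
Harris' ergodic theorem. In this paper, we give a direct and self-contained
proof of their result. One step of the model turns each law in a second-moment
ball into a mixture of a fixed law and another law in the same ball, and
iterating this identity gives exponential convergence. The proof needs no small
set, weighted norm or case distinction. As an application, the same identity
proves Harris' theorem itself, with minorization required only up to half the
usual level of the Lyapunov function.
\end{abstract}

\section{Introduction}\label{s1}

Many time series consist of curves or surfaces, and autoregression is a standard
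way to describe their dynamics \citep{Bosq}. With $\CH:=L^2([0,1]^d)$, the
nonlinear functional autoregressive (NFAR) model reads
\begin{equation}\label{model}
X_{t+1}=\Psi_0(X_t)+\xi_t,\qquad t\in\N,
\end{equation}
for a possibly nonlinear operator $\Psi_0:\CH\to\CH$ and i.i.d.\ noise
$\{\xi_t\}$. Guarantees for nonparametric estimators of an autoregression map
commonly assume that the series mixes quickly; see \citet{ZP} for kernel
estimators and, in finite dimensions, \citet{KFK} for deep neural networks.

\citet{ST} gave checkable conditions for such mixing. Their main result
(Theorem~3.1 and Corollary~3.2 there) concerns Gaussian noise with covariance
$Q$ and operators $\Psi_0=Q\circ m_0$, where $m_0$ grows at most linearly with
a sufficiently small slope. It states that \eqref{model} is exponentially
ergodic, and exponentially $\beta$-mixing when stationary. They verify a drift
condition and a minorization on balls, and then invoke Harris' theorem in the
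form of \citet{HM}. For the mixing statement they also use moment criteria from
\citet{MT} and a formula of \citet{Davydov}.

Most of the work in this route lies inside Harris' theorem. The simplest proofs
of it that we know are the following. \citet{HM} introduce a family of weighted
norms, relate them to Lipschitz seminorms by a duality lemma, estimate pairs of
starting points in two cases, and tune the weight so that both cases contract.
\citet[Section~3]{CM} work with signed measures. In the shorter of their two
proofs, they derive a local coupling condition from the Jordan decomposition,
distinguish whether its hypothesis holds or fails, and obtain coupled recursions
for two norms, which they solve through the eigenvalues of a $2\times2$ matrix.

We replace these steps by one identity. Let $\CP$ be the transition kernel of
\eqref{model} and let $\CM$ be the set of laws with second moment at most $R^2$,
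for an explicit $R$. We exhibit a measure $\nu$ of mass $\varepsilon>0$ such that
\begin{equation}\label{key}
\text{for every }\sigma\in\CM,\qquad
\sigma\CP=\nu+(1-\varepsilon)\sigma'\quad\text{with }\sigma'\in\CM.
\end{equation}
This takes one use of Minkowski's inequality and one of Jensen's inequality.
Since $\nu$ cancels in differences, any two laws in $\CM$ are within total
variation distance $(1-\varepsilon)^t$ after $t$ steps.

Cancelling a common component is the classical argument of \citet{Doeblin}.
Cancelling so little that the remainder stays in a prescribed class is a device
from the coupling method in dynamical systems \citep{Young,Zweimuller,ChM}.
The closest version we know is \citet[Section~3]{KKM}, for expanding maps and
densities with a bounded log-H\"older seminorm. The Gaussian density estimate is
an averaged form of the one in \citet{ST}. What we add is the observation that a
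moment ball is a class of the required kind, so that Doeblin's argument suffices
for the whole theorem.

The paper contributes the following.
\begin{itemize}
\item We prove the exponential ergodicity theorem of \citet{ST} in full, in
about a page and without citing any ergodic theorem for Markov chains. Their
nondegeneracy assumption on $Q$ is not needed.
\item We deduce exponential $\beta$-mixing, in the stationary case and for every
integrable initial value. The required moment of the invariant law comes with
its construction.
\item We obtain Harris' theorem, with an explicit rate, from the same argument.
\end{itemize}
Section~\ref{s2} fixes the setting. Section~\ref{s3} explains the idea and states
the main results, Section~\ref{s4} treats general Markov chains, and
Section~\ref{s5} concludes. All proofs are in the appendix. The proof of the main
results, in Appendix~\ref{sA}, does not use Section~\ref{s4}.

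\section{Preliminaries}\label{s2}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $\CH$, and $\|Q\|_{\CL}$ and $\tr Q$ for the operator norm and trace of
$Q$. A \emph{law} is a probability measure, and $\delta_x$ is the point mass at
$x$. For a measure $\sigma$, a function $\phi$ and a Markov kernel $\CP$, put
\[
\sigma(\phi):=\int\phi\,d\sigma,\qquad
(\CP\phi)(x):=\int\phi(z)\,\CP(x,dz),\qquad
\sigma\CP:=\int\CP(x,\cdot)\,\sigma(dx).
\]
The laws on a measurable space form a complete metric space under
$\|\sigma-\tau\|_{\TV}:=\sup_A|\sigma(A)-\tau(A)|$. This distance is at most $1$,
is not increased by a Markov kernel, and equals
$\frac12\sup_{|\phi|\le1}|\sigma(\phi)-\tau(\phi)|$. Suprema over sets or
functions always range over measurable ones.

\subsection{Nonlinear functional autoregressive model}

In \eqref{model}, the operator $\Psi_0$ is Borel measurable, and the i.i.d.\
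sequence $\{\xi_t\}_{t\in\N}$ is independent of $X_1$.

\begin{Assumption}\label{a1}
The noise has the centered Gaussian law $\mu_Q:=\CN(0,Q)$, where $Q\ne0$ is
self-adjoint, nonnegative and of trace class.
\end{Assumption}

Thus $\{X_t\}$ is a Markov chain with kernel $\CP(x,\cdot)=\CN(\Psi_0(x),Q)$,
and $\E\|\xi_1\|^2=\tr Q$. We use the elementary case of the Cameron--Martin
formula: for $h\in\CH$,
\begin{equation}\label{shift}
\CN(Qh,Q)(dz)
=\exp\bigl\{\langle h,z\rangle-\tfrac12\langle Qh,h\rangle\bigr\}\,\mu_Q(dz).
\end{equation}
Indeed, for $u\in\CH$ the pair
$(\langle h,\xi_1\rangle,\langle u,\xi_1\rangle)$ is centered normal, so
\[
\E\exp\bigl\{\langle h,\xi_1\rangle+i\langle u,\xi_1\rangle\bigr\}
=\exp\bigl\{\tfrac12\langle Qh,h\rangle+i\langle Qh,u\rangle
-\tfrac12\langle Qu,u\rangle\bigr\}.
\]
Hence the two sides of \eqref{shift} have the same characteristic function.

\section{Main Results}\label{s3}

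\subsection{The role of the moment ball}

Doeblin's argument asks for a nonzero measure that lies below $\sigma\CP$ for
every law $\sigma$. For \eqref{model} there need not be one, because the chain
may start arbitrarily far from the origin. There is one if we only consider laws
$\sigma$ that obey a given moment bound. The obstacle is then iteration.
Removing mass $\varepsilon$ and renormalizing can multiply the moment by
$1/(1-\varepsilon)$, so the remainder may violate the bound. In particular, the
Jordan decomposition of a difference of two laws removes their entire overlap
and gives no control over this factor. This is why a second case and a second
norm appear in \citet{CM}.

On a large moment ball, however, one step of the chain improves the moment bound
by a factor $1-\theta$ with $\theta>0$. If we remove only a mass
$\varepsilon\le\theta$, the improvement pays for the renormalization. The
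remainder stays in the ball, and the second case never arises.

\subsection{Exponential $\beta$-mixing}\label{s32}

With regular versions of the conditional probabilities, the $\beta$-mixing
coefficients of $\{X_t\}$ are
\[
\beta(j):=\sup_{n\in\N}\E\Bigl[\sup_{B\in\mathcal F_{n+j}^\infty}
\bigl|\mathbb P(B\mid X_1,\dots,X_n)-\mathbb P(B)\bigr|\Bigr],\qquad j\in\N,
\]
where $\mathcal F_{n+j}^\infty$ is generated by $X_{n+j},X_{n+j+1},\dots$. The
series is \emph{exponentially $\beta$-mixing} if $\beta(j)$ decays at least
geometrically in $j$. The conditions on $\Psi_0$ are those of \citet{ST}.

\begin{Assumption}\label{a2}
The operator $\Psi_0$ factors as $Q\circ m_0$ for some map $m_0:\CH\to\CH$.
\end{Assumption}

\begin{Assumption}\label{a3}
For some $c_1,c_2>0$ with $c_1\|Q\|_{\CL}<1$, the bound
$\|m_0(x)\|\le c_1\|x\|+c_2$ holds on $\CH$.
\end{Assumption}

\begin{Remark}
Assumptions \ref{a1}--\ref{a3} are Assumptions 1, 3 and 4 of \citet{ST}. Of
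their Assumption~2, that $Q$ has dense image, we keep only $Q\neq0$.

We may and do take $m_0$ to be Borel. To see this, project $m_0(x)$ orthogonally
onto the closure of the image of $Q$, which preserves Assumptions \ref{a2} and
\ref{a3}. In an orthonormal eigenbasis $Qe_i=\lambda_ie_i$, the projection is
$\sum_{\lambda_i>0}\lambda_i^{-1}\langle\Psi_0(x),e_i\rangle e_i$, a Borel
function of $x$.
\end{Remark}

Define
\begin{equation}\label{constants}
\rho:=c_1\|Q\|_{\CL},\qquad \kappa:=c_2\|Q\|_{\CL}+\sqrt{\tr Q},\qquad
\theta:=\frac{1-\rho}{2},\qquad R:=\frac{\kappa}{\theta}.
\end{equation}
The radius $R$ is chosen so that $\rho R+\kappa=(1-\theta)R$.

\begin{Theorem}[Exponential ergodicity]\label{ergodic}
Under Assumptions \ref{a1}--\ref{a3}, the chain \eqref{model} has exactly one
invariant law $\pi$, and $\int\|z\|^2\pi(dz)\le R^2$. There are $C>0$ and
$\gamma\in(0,1)$ for which
\[
\sup_{|\phi|\le1}\bigl|(\CP^t\phi)(x)-\pi(\phi)\bigr|
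\le C\gamma^t(1+\|x\|),\qquad x\in\CH,\ t\in\N.
\]
\end{Theorem}

\begin{Corollary}[Exponential $\beta$-mixing]\label{mixing}
Let Assumptions \ref{a1}--\ref{a3} hold. If $\{X_t\}$ is stationary, or more
generally if $\E\|X_1\|<\infty$, then
\[
\beta(j)\le2C\bigl(1+\max\{R,\E\|X_1\|\}\bigr)\gamma^j,\qquad j\in\N.
\]
\end{Corollary}

These statements contain Theorem~3.1 and Corollary~3.2 of \citet{ST}. The passage
from ergodicity to mixing is standard \citep{Davydov,Liebscher}, and we include
its short proof for completeness.

\begin{Example}
Let $k$ be the covariance function of the noise, and consider the Hammerstein
operator
\[
\Psi_0(x)(u)=\int_{[0,1]^d}k(u,v)f(v,x(v))\,dv,
\]
where $f$ is continuous and $|f(v,y)|\le c_1|y|+c_2$. Assumptions \ref{a2} and
\ref{a3} hold with $m_0(x)=f(\cdot,x(\cdot))$ as soon as $c_1\|Q\|_{\CL}<1$. The
model simulated in \citet[Section~5]{ST} has this form.
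\end{Example}

\section{Application to general Markov chains}\label{s4}

The form of the model is used only to establish \eqref{key}. The usual drift and
minorization conditions also imply \eqref{key}, and so the simplification carries
over to Harris' theorem. In this section the constants are no longer those of
\eqref{constants}.

\begin{Theorem}[Harris' theorem]\label{harris}
Let $\CP$ be a Markov kernel on a measurable space $E$, and let
$V:E\to[0,\infty)$ be measurable. Let $\rho\in[0,1)$, $\kappa>0$,
$\alpha\in(0,1]$ and $r>\kappa/(1-\rho)$. Suppose that, for some law $\eta$,
\[
\CP V\le\rho V+\kappa,\qquad
\CP(x,\cdot)\ge\alpha\eta\quad\text{whenever }V(x)\le r.
\]
Fix any $M$ with $\kappa/(1-\rho)<M<r$, and put
\[
\theta:=1-\rho-\kappa/M,\qquad
\varepsilon:=\min\{\theta,\ \alpha(1-M/r)\}.
\]
Then $\CP$ has exactly one invariant law $\pi$. It satisfies $\pi(V)\le M$ and,
for $x\in E$ and $t\in\N$,
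\[
\sup_{|\phi|\le1+V}\bigl|(\CP^t\phi)(x)-\pi(\phi)\bigr|
\le2(1+M)\Bigl(1+\frac{V(x)}{\theta M}\Bigr)(1-\varepsilon)^t.
\]
\end{Theorem}

\begin{Remark}
The arguments of \citet{Rosenthal}, \citet{HM} and \citet{CM} ask for
$r>2\kappa/(1-\rho)$. The factor $2$ is absent here because \eqref{key} involves
one law at a time. No factor $c<1$ is possible. To see this, take the periodic
chain $\CP(x,\cdot)=\delta_{1-x}$ on $\{0,1\}$ from \citet[Remark~3.3]{HM}, with
$V(x)=x$, $\rho=0$, $\kappa=1$ and $c<r<1$.
\end{Remark}

\begin{Remark}
For $\rho=0$, the threshold $r>\kappa$ was obtained by \citet{BK}, who also found
the optimal rate in that case. If $M$ is chosen so that the two terms defining
$\varepsilon$ agree, then $\varepsilon$ is the smaller root of
\[
(1-\rho-\varepsilon)(\alpha-\varepsilon)=\alpha\kappa/r.
\]
When $\rho=0$ and $\alpha\le1-\kappa/r$, the number $1-\varepsilon$ coincides
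with the optimal rate in their Theorem~3.1 and Proposition~3.2.
\end{Remark}

\section{Conclusion}\label{s5}

We proved exponential ergodicity and exponential $\beta$-mixing of NFAR models by
running Doeblin's argument on a ball of laws. The oracle inequality and the
neural network rates in \citet[Section~4]{ST} take exponential mixing as a
hypothesis. Corollary~\ref{mixing} supplies that hypothesis, and we have not
revisited those applications. Our rate is explicit, but the gap $1-\gamma$ that
we obtain is very small when $R$ is large, and we do not claim that it reflects
the true speed of mixing of a given model.

\appendix

\section{Proofs of the results in Section \ref{s32}}\label{sA}

\begin{proof}[Proof of Theorem \ref{ergodic}]
Put $V(x):=\|x\|^2$ and $M:=R^2$. Let $\CM$ be the set of laws $\sigma$ with
$\sigma(V)\le M$. It contains $\delta_0$.

\proofstep{1}{Two one-step estimates}
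We find a measure $\nu$ of mass $\varepsilon\in(0,\theta]$ such that
\begin{equation}\label{two}
(\sigma\CP)(V)\le(1-\theta)M\quad\text{and}\quad\sigma\CP\ge\nu
\qquad\text{for all }\sigma\in\CM.
\end{equation}
Let $X\sim\sigma\in\CM$ and $\xi\sim\mu_Q$ be independent, and put $Y:=m_0(X)$.
Then $\sigma\CP$ is the law of $QY+\xi$. Assumption~\ref{a3} gives
$\E\|Y\|^2\le L^2$ with $L:=c_1R+c_2$. By Minkowski's inequality,
\[
(\sigma\CP)(V)^{1/2}\le\|Q\|_{\CL}L+\sqrt{\tr Q}=\rho R+\kappa=(1-\theta)R,
\]
which implies the first estimate. By \eqref{shift}, Tonelli's theorem and
Jensen's inequality, the density of $\sigma\CP$ with respect to $\mu_Q$ at $z$ is
\[
\E\exp\bigl\{\langle Y,z\rangle-\tfrac12\langle QY,Y\rangle\bigr\}
\ \ge\ \exp\bigl\{-L\|z\|-\tfrac12\|Q\|_{\CL}L^2\bigr\}=:g(z).
\]
Since $0<g\le1$, we can take $\nu(dz):=\theta g(z)\mu_Q(dz)$.

\proofstep{2}{Iteration}
For $\sigma\in\CM$, put $\sigma':=(\sigma\CP-\nu)/(1-\varepsilon)$. By
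\eqref{two}, $\sigma'$ is a law and
\[
\sigma'(V)\le\frac{1-\theta}{1-\varepsilon}\,M\le M.
\]
Thus $\sigma'\in\CM$, which is \eqref{key}. For $\sigma,\tau\in\CM$ we get
$\sigma\CP-\tau\CP=(1-\varepsilon)(\sigma'-\tau')$, and by induction
\begin{equation}\label{iterate}
\sigma\CP^t-\tau\CP^t=(1-\varepsilon)^t(\sigma_t-\tau_t)
\qquad\text{for some }\sigma_t,\tau_t\in\CM.
\end{equation}

\proofstep{3}{The invariant law}
Fix $\sigma\in\CM$. By \eqref{two}, $\sigma\CP^s\in\CM$ for all $s$. Taking
$\tau=\sigma\CP^s$ in \eqref{iterate} gives
$\|\sigma\CP^t-\sigma\CP^{t+s}\|_{\TV}\le(1-\varepsilon)^t$. So $\sigma\CP^t$
converges in total variation to a law $\pi$, and
$\pi\CP=\lim_t\sigma\CP^{t+1}=\pi$. Moreover,
\[
\pi(V)=\sup_{n}\lim_{t\to\infty}(\sigma\CP^t)(\min\{V,n\})\le(1-\theta)M.
\]

\proofstep{4}{Arbitrary starting points}
Given $x$, put $w:=\theta M/(\theta M+V(x))\in(0,1]$ and
$\sigma:=w\delta_x+(1-w)\pi$. Then $\sigma(V)\le\theta M+(1-\theta)M$, so
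$\sigma\in\CM$. Since $\sigma\CP^t-\pi=w(\CP^t(x,\cdot)-\pi)$, identity
\eqref{iterate} with $\tau=\pi$ becomes
\begin{equation}\label{point}
\CP^t(x,\cdot)-\pi
=\Bigl(1+\frac{V(x)}{\theta M}\Bigr)(1-\varepsilon)^t(\sigma_t-\tau_t),
\qquad\sigma_t,\tau_t\in\CM.
\end{equation}
If $\tilde\pi$ is any invariant law, then \eqref{point} and dominated convergence
give $\tilde\pi(A)=\int\CP^t(x,A)\tilde\pi(dx)\to\pi(A)$ for every measurable
$A$. Hence $\tilde\pi=\pi$.

\proofstep{5}{Conclusion}
A number in $[0,1]$ is at most its square root, so \eqref{point} yields
\[
\|\CP^t(x,\cdot)-\pi\|_{\TV}
\le\Bigl(1+\frac{\|x\|}{\sqrt\theta R}\Bigr)(1-\varepsilon)^{t/2}.
\]
This is the claim, with $\gamma:=\sqrt{1-\varepsilon}$ and
$C:=2\max\{1,1/(\sqrt\theta R)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mixing}]
In the stationary case the law of $X_1$ is invariant, so it equals $\pi$ and
$\E\|X_1\|\le R$. In either case $a:=\max\{R,\E\|X_1\|\}$ is finite. Since
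$\E\|X_{n+1}\|\le\rho\,\E\|X_n\|+\kappa$ and $\rho a+\kappa\le a$, we have
$\E\|X_n\|\le a$ for all $n$.

Write $B\in\mathcal F_{n+j}^\infty$ as $\{(X_{n+j},X_{n+j+1},\dots)\in G\}$, and
let $\phi(z)\in[0,1]$ be the probability that the path of the chain started at
$z$ lies in $G$. By the Markov property,
\[
\mathbb P(B\mid X_1,\dots,X_n)=(\CP^j\phi)(X_n),\qquad
\mathbb P(B)=\E\bigl[(\CP^j\phi)(X_n)\bigr].
\]
Comparing both quantities with $\pi(\phi)$ by Theorem~\ref{ergodic}, we obtain
\[
\bigl|\mathbb P(B\mid X_1,\dots,X_n)-\mathbb P(B)\bigr|
\le C\gamma^j(2+\|X_n\|+a).
\]
The right-hand side does not depend on $B$, and its expectation is at most
$2C(1+a)\gamma^j$.
\end{proof}

\section{Proof of the result in Section \ref{s4}}\label{sB}

\begin{proof}[Proof of Theorem \ref{harris}]
Note that $0<\varepsilon\le\theta<1$. Let $\CM$ be the set of laws $\sigma$ on $E$
with $\sigma(V)\le M$. The drift condition gives $\inf V\le\rho\inf V+\kappa$.
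Hence $\inf V<M$, and $\CM$ contains a point mass. For $\sigma\in\CM$, the drift
condition and Markov's inequality (used as in \citealp[Lemma~3.1]{CM}) give
\[
(\sigma\CP)(V)\le\rho M+\kappa=(1-\theta)M,\qquad
\sigma\CP\ge\alpha\,\sigma(\{V\le r\})\,\eta\ge\alpha(1-M/r)\,\eta.
\]
Thus \eqref{two} holds with $\nu:=\varepsilon\eta$. Steps 2--4 of
Appendix~\ref{sA} use only \eqref{two} and $\CM\neq\emptyset$. They provide a
unique invariant law $\pi$, the bound $\pi(V)\le M$, and identity \eqref{point}.
Integrate $\phi$ against \eqref{point}. If $|\phi|\le1+V$, then
$|\sigma_t(\phi)-\tau_t(\phi)|\le2(1+M)$, and the result follows.
\end{proof}

\end{document}
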